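# The Communication Cost of Robust Mean Estimation over Networks of Partially Observing Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that observe disjoint blocks of coordinates of a common data stream. The samples are i.i.d. in $\mathbb R^d$ with covariance at most $\sigma^2I$, and an adversary replaces at most $\eta t$ of the first $t$ samples, where $\eta<1/16$. Each link carries a prescribed number of bits on a schedule fixed in advance. For every network, we determine the smallest total squared error with which the agents can estimate their own blocks of the mean, up to polylogarithmic factors in the error and the link budgets. It is $\sigma^2(\eta\Psi+d/t)$, where $\Psi$ is an explicit maximum over partitions that compares the dimension of each part with the number of bits crossing its boundary. The lower bound allows any number of rounds and samples. For $m$ agents with equal blocks on a connected graph, centralized accuracy costs about $md$ bits in total, or about $\eta$ bits per sample on each link of a spanning tree. One-way reporting to a fusion center needs at least about $d^2$ bits when $m$ is large.

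## I. Introduction

In many sensor networks, each agent measures only part of the quantity of interest. If the data are clean, this causes no difficulty for mean estimation: each agent averages its own measurements, and together the agents hold the centralized sample mean. Corruption changes the situation. A corrupted sample can look ordinary to every agent and still be a clear outlier when its blocks are put together.

Centralized robust mean estimation is well understood. For covariance at most $\sigma^2I$, the optimal squared error from $t$ samples with an $\eta$ fraction corrupted is of order $\sigma^2(\eta+d/t)$ [2], and it is attainable in polynomial time [3], [4]. If $m$ agents apply such an estimator to their blocks separately, the first term becomes $\sigma^2\eta m$. Missing coordinates [5], [6] and quantized samples [7] have also been treated, with the available data processed centrally.

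Communication lower bounds are known for agents that hold different samples, both without corruption [8] and with corrupted messages [9]. For agents that hold different coordinates of the same samples, the closest results concern correlations and covariances of uncorrupted data [10]–[12].

Yao and Sundaram [1] gave online and distributed trimmed mean estimators for scalar data under a running corruption budget. They left open the multi-dimensional problem with partially observing agents. We study that problem for agents that see disjoint blocks of the same samples. We ask how much of the factor $m$ a given network can remove, and we are not aware of an earlier answer for any network.

*Contributions.* First, we define a network parameter $\Psi\in[1,m]$ and give an algorithm with squared error $\sigma^2(\eta\Psi+d/t)$, up to polylogarithmic factors in the error and the link budgets (Theorem 1). Second, we show that no protocol with a fixed schedule does better, however many rounds and samples it uses (Theorem 2). For fixed $\eta$, this remains true for Gaussian data up to a logarithmic factor. Third, we show that one-way reporting can cost nearly a factor $d/m$ more than interaction (Theorem 3). Finally, we derive the total number of bits and the online data rate needed for centralized accuracy with equal blocks.

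Our tools are a two-party information inequality [10], fast outlier filters [13], [14], and classical edge-connectivity theorems. The new ingredients are an attack that defeats all parts of a partition with a single corruption budget, and a decomposition showing that such partitions are essentially the only obstruction.

## II. Problem Formulation

Throughout, $c,C>0$ are universal constants that may change between occurrences. Norms are Euclidean or spectral, and information is measured in nats.

### A. Data and Corruption Model

Let $x_1,x_2,\ldots\in\mathbb R^d$ be i.i.d. with unknown mean $\mu$ and covariance at most $\sigma^2I$. An adversary sees the whole sequence and produces $\tilde x_1,\tilde x_2,\ldots$, subject to the running budget of [1]:
$$|\{s\le t:\tilde x_s\ne x_s\}|\le\eta t\qquad\text{for all }t. \tag{1}$$
The budget counts samples, and any coordinates of a corrupted sample may be changed. The parameters $\sigma$ and $\eta\in(0,1/16)$ are known. For a failure probability $\delta\in(0,1/3)$, set
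$$\Lambda=\lceil\ln(2d/\delta)\rceil,\qquad n_0=576\Lambda .$$

### B. Network Model

The agents are the $m$ vertices of a known undirected graph $\mathcal G=(\mathcal V,\mathcal E)$. The coordinates are partitioned among them, and agent $i$ sees its $d_i\ge0$ coordinates of $\tilde x_1,\ldots,\tilde x_t$.

Link $e$ has an integer budget $b_e\ge0$. A *protocol* is a sequence of one-bit transmissions, at most $b_e$ of them over $e$. The sender and the link of each transmission are fixed in advance, so silence carries no information. Each bit may depend on everything its sender knows. The agents may use private or shared coins, independent of the corrupted stream. We count bits and do not restrict the number of rounds.

At the end, each agent outputs an estimate of its own block of $\mu$. We write $\hat\mu$ for the concatenation of these estimates.

For $U\subseteq\mathcal V$, let $d(U)=\sum_{i\in U}d_i$, and let $b(U)$ be the total budget of the links with exactly one end in $U$. Define
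$$\Psi=\max_{\mathcal P}\ \sum_{U\in\mathcal P}\min\Big\{1,\frac{d(U)}{b(U)}\Big\}, \tag{2}$$
where $\mathcal P$ ranges over the partitions of $\mathcal V$. A part with $d(U)=0$ contributes $0$, and any other part with $b(U)=0$ contributes $1$. Thus $1\le\Psi\le m$.

## III. Filtered Mean Estimator

This section describes the estimator on which the distributed algorithm is built. It averages the samples in buckets and then filters the bucket means, as in [4]. The filter uses the trace-power potential and sketched scores of [13], [14]. We arrange it so that the agents only need to add integer vectors.

Fix a set $A$ of agents with $D=d(A)\ge1$, and an integer $1\le\lambda\le d$ with $n:=\lambda n_0\le t$. Put
$$B=\min\Big\{\Big\lfloor\frac tn\Big\rfloor,\Big\lfloor\frac1{16\eta}\Big\rfloor\Big\},\qquad w^2=\frac{2\sigma^2}{B}\Big(1+\frac D\lambda\Big).$$
Deal the first $nB$ samples cyclically into $n$ buckets. Let $\bar y_1,\ldots,\bar y_n\in\mathbb R^D$ be the bucket means on the coordinates of $A$, and let $\theta$ be their coordinatewise median. Obtain $z_j\in\mathbb Z^D$ by clipping each coordinate of $(\bar y_j-\theta)/w$ to $[-2\sqrt n,2\sqrt n]$, multiplying by $\sqrt D$, and rounding. All of these operations are local.

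Let $Z$ be the matrix with rows $z_j$, and let $Z_i$ consist of the columns held by agent $i$. For $S\subseteq\{1,\ldots,n\}$, let $\bar z_S$ be the mean of the rows in $S$. Let $H_S$ be the orthogonal projector onto the zero-sum vectors supported on $S$. Set
$$K_S=H_S\Big(\sum_{i\in A}Z_iZ_i^\top\Big)H_S,\qquad q=2\lceil6\ln n\rceil .$$
One agent acts as leader. In an *exchange*, the leader broadcasts a vector in $\mathbb Z^n$ and receives the sum of the agents' replies in $\mathbb Z^n$. Since $|S|H_S$ is an integer matrix, one exchange multiplies an integer vector by $|S|^2K_S$ exactly.

> **Algorithm 1: Filtered Mean of $A$ at Scale $\lambda$**
>
> 1. Set $S=\{1,\ldots,n\}$.
> 2. Repeat the following pass at most $C\Lambda^2$ times.
>    - The leader draws $C\Lambda$ uniform sign vectors $g$ and computes each $K_S^{q/2}g$. Let $\tilde\tau_j$ be the average of their squared $j$th entries.
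>    - If $\sum_j\tilde\tau_j\le1.1(300nD)^q$, go to step 3.
>    - Otherwise delete indices from $S$ one at a time, choosing among those left with probability proportional to $\tilde\tau_j$. End the pass when the deleted indices carry at least half of $\sum_j\tilde\tau_j$.
> 3. The leader broadcasts $S$. Each agent in $A$ outputs its block of $\hat\mu_A=\theta+w\bar z_S/\sqrt D$, with $\bar z_\emptyset=0$.

**Lemma 1.** *Algorithm 1 uses $O(\Lambda^4)$ exchanges, in which all entries and partial sums have $O(\Lambda^2)$ bits. With probability at least $1-\delta/d$,*
$$\|\hat\mu_A-\mu_A\|^2\le C\sigma^2\Big(\eta+\frac{\lambda n_0}{t}\Big)\Big(1+\frac D\lambda\Big).$$

The proof is in the Appendix. The lemma says that a group can act as one centralized estimator once it can add vectors of length about its own dimension.

## IV. Distributed Robust Mean Estimation

We now divide an arbitrary network into such groups. As is standard for computation over networks [15], the additions are spread over many trees. We use two classical facts.

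- *Splitting off* [16], [17]. Suppose that all degrees of a multigraph are even, and let $u$ be a vertex. The edges at $u$ can be paired so that replacing each pair $iu,uj$ by an edge $ij$, and discarding loops, preserves the edge-connectivity between any two vertices other than $u$.
- *Tree packing* [18], [19]. A $2\lambda$-edge-connected multigraph has $\lambda$ edge-disjoint spanning trees.

**Lemma 2.** *For every integer $\lambda\ge1$ there are disjoint sets of agents, called teams, with the following properties.*

1. *There are at most $4\Psi$ teams, and each holds at least $\lambda$ coordinates.*
2. *The agents outside the teams hold at most $36\lambda\Psi$ coordinates.*
3. *Each team is the vertex set of $\lambda$ trees whose edges are routed along walks in $\mathcal G$. Over all teams and trees, link $e$ is used at most $2b_e$ times.*

*Proof.* Let $f(U)=d(U)+b(U)$. Call $U$ *light* if $f(U)\le32\lambda$, and let $R$ be the union of the light sets.

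We first bound $d(R)$. Counting coordinates and links gives
$$f(U\setminus U')+f(U'\setminus U)\le f(U)+f(U').$$
Cover $R$ by light sets of minimum total cardinality. If two of them intersected, one of their differences would be light and would give a smaller cover. So the sets are disjoint. Each contributes at least $d(U)/(32\lambda)$ to (2), and hence $d(R)\le32\lambda\Psi$.

Let $\mathcal H$ be the multigraph with $2b_e$ copies of each link $e$. Split off the vertices of $R$ one at a time, obtaining a multigraph $\mathcal H'$ on $\mathcal V\setminus R$. Its edges represent edge-disjoint walks in $\mathcal H$, and its pairwise connectivities equal those in $\mathcal H$. If $\mathcal H'$ has no vertices, we are done.

Start with $\mathcal V\setminus R$ as one piece. Whenever the subgraph of $\mathcal H'$ induced on a piece has a cut with fewer than $2\lambda$ edges, split the piece along that cut. Let $r$ be the final number of pieces. Each is a single vertex or is $2\lambda$-edge-connected, so tree packing gives property 3.

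We claim that $r\le4\Psi$. The boundaries of the pieces in $\mathcal H'$ have total size less than $4\lambda r$. Hence $r'>r/2$ pieces have boundary less than $8\lambda$. Choose one representative from each of them. Two representatives have connectivity less than $8\lambda$ in $\mathcal H'$, and therefore in $\mathcal H$. By Menger's theorem, they are separated by a set $U\subset\mathcal V$ with $b(U)<4\lambda$.

Now start from the partition $\{\mathcal V\}$. While some part contains two representatives, split it by such a set. After $r'-1$ splits, each part contains exactly one representative, and $\sum_Ub(U)<8\lambda r'$. More than $r'/2$ parts therefore have $b(U)<16\lambda$. None of them is light, since each contains a vertex outside $R$. They thus have $d(U)>16\lambda>b(U)$, and each contributes $1$ to (2). This gives $\Psi>r'/2>r/4$.

Take as teams the pieces with at least $\lambda$ coordinates. The other pieces hold at most $4\lambda\Psi$ coordinates in total, which proves property 2. ∎

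> **Algorithm 2: Distributed Robust Mean Estimation**
>
> 1. Let $J$ be the largest integer with $2^J\le\min\{d,t/n_0\}$. For $j=0,\ldots,J$, form the teams of Lemma 2 with $\lambda_j=2^j$. At level $0$, add each uncovered agent with $d_i\ge1$ as a team of its own.
> 2. Assign each agent with $d_i\ge1$ to the highest level at which it belongs to a team.
> 3. For each team at level $j$, let $A$ be its members assigned to that level. If $A\neq\emptyset$, run Algorithm 1 for $A$ at scale $\lambda_j$. In each exchange, cut the vector into $\lambda_j$ segments of length $n_0$, and broadcast and sum one segment on each tree.

**Theorem 1.** *Let $t\ge n_0$. For every network and all budgets, Algorithm 2 sends at most $C\Lambda^8b_e$ bits over each link $e$. With probability at least $1-\delta$,*
$$\|\hat\mu-\mu\|^2\le C\sigma^2\ln(2d)\Big(\eta\Psi+\frac{\Lambda d}{t}\Big).$$

*Proof.* By Lemma 1, a tree edge carries $O(\Lambda^4\cdot n_0\cdot\Lambda^2)=O(\Lambda^7)$ bits. Link $e$ is used at most $2b_e$ times at each of the $J+1=O(\Lambda)$ levels. Padding all runs and numbers to their maximum lengths gives a fixed schedule.

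The sets $A$ are disjoint, so there are at most $d$ runs. They all succeed with probability at least $1-\delta$. Let $r_j$ be the number of teams at level $j$, and let $D_j$ be the number of coordinates assigned to that level. Lemma 1 gives
$$\|\hat\mu-\mu\|^2\le C\sigma^2\sum_{j=0}^J\Big[\eta\Big(r_j+\frac{D_j}{\lambda_j}\Big)+\frac{n_0}{t}(\lambda_jr_j+D_j)\Big].$$
By Lemma 2, $r_j\le40\Psi$ and $\lambda_jr_j\le d$. Also $D_j\le d$. For $j<J$, the agents assigned to level $j$ are uncovered at level $j+1$, so $D_j/\lambda_j\le72\Psi$. Finally, $D_J/\lambda_J\le2+2n_0d/t$. Substituting these bounds proves the theorem. ∎

## V. Limits of Distributed Robust Mean Estimation

### A. Interactive Protocols

We need the following result of Hadar, Liu, Polyanskiy and Shayevitz. A proof is recalled in the Appendix.

**Lemma 3** ([10]). *Let $(X_s,Y_s)$, $s\le t$, be i.i.d. pairs of uniform signs with correlation $\rho\in[0,1)$. One party holds $X$ and another holds $Y$.*

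1. *For the transcript $\Pi$ of any private-coin protocol, $I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y)$.*
2. *For a deterministic $b$-bit protocol, $\mathrm{KL}(P_{X,\Pi}\|Q_{X,\Pi})\le\rho^2b$. Here $P$ is the true law, and $Q$ is the law when $X$ and $Y$ are independent.*

**Theorem 2.** *Fix any network, budgets, $t\ge1$ and protocol.*

*(a) There are a distribution with covariance at most $\sigma^2I$ and an adversary obeying (1) such that, with probability at least $1/3$,*
$$\|\hat\mu-\mu\|^2\ge c\sigma^2\Big(\eta\Psi+\frac dt\Big).$$

*(b) The same holds for a Gaussian distribution $\mathcal N(\mu,\sigma^2I)$, with $\eta\Psi$ replaced by $\eta^2\Psi/\ln(m/\eta)$.*

The attack makes the law of the data seen by each part independent of that part's mean. A part can then learn its mean only by finding out from the others which samples are outliers.

*Proof.* Take $\sigma=1$ and fix a partition attaining $\Psi$. For each part with $d(U)\ge1$, draw an independent uniform unit vector $v_U\in\mathbb R^{d(U)}$. Set
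$$\rho_U^2=\frac1{800}\min\Big\{1,\frac{d(U)}{b(U)}\Big\},\qquad\epsilon=\frac\eta{32},\qquad\alpha=\frac\epsilon{1-\epsilon}.$$
All densities below are relative to the standard Gaussian law.

*Step 1: the instances.* Given the vectors $v_U$, the observed samples are i.i.d. Each is labeled an outlier with probability $\epsilon$ and an inlier otherwise. Given the label, its blocks $\tilde x_U$ are independent.

For (a), let $\phi_U(z)=\operatorname{sgn}\langle v_U,z\rangle$.

- In an outlier, $\tilde x_U=z/\sqrt\alpha$, where $z$ has density $1-\rho_U\phi_U$.
- In an inlier, $\tilde x_U=0$ with probability $1-\alpha$. Otherwise $\tilde x_U=z/\sqrt\alpha$, where $z$ has density $1+\rho_U\phi_U$.

The clean distribution is the inlier law. Its blocks are independent, and each has second moment matrix $I$ because $\phi_U$ is odd. Its covariance is therefore at most $I$. Its mean has blocks $\mu_U=\kappa_Uv_U$, where $\kappa_U=\rho_U\sqrt{2\alpha/\pi}$.

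For (b), let $T=1+\sqrt{2\ln(2m/\epsilon)}$ and $\kappa_U=\alpha\rho_U/(2T)$. The clean distribution is $\mathcal N(\mu,I)$ with $\mu_U=\kappa_Uv_U$. Writing $u=\langle v_U,z\rangle$, define
$$h_U(z)=\begin{cases}\exp(\kappa_Uu-\kappa_U^2/2)&\text{if }|u-\kappa_U/2|\le T,\\1&\text{otherwise.}\end{cases}$$
The slab has equal mass under $\mathcal N(0,I)$ and $\mathcal N(\mu_U,I)$, so $h_U$ is a density. Its total variation distance from $\mathcal N(\mu_U,I)$ is at most $2e^{-(T-1)^2/2}=\epsilon/m$. Also $|h_U-1|\le2\kappa_UT=\alpha\rho_U$. Thus $\phi_U=(h_U-1)/(\alpha\rho_U)$ has Gaussian mean zero and satisfies $|\phi_U|\le1$. Let $\tilde x_U$ have density $h_U$ in an inlier and $1-\rho_U\phi_U$ in an outlier.

In both cases, the clean and observed samples can be coupled, independently over time, to differ with probability at most $2\epsilon=\eta/16$. The running fraction of differing samples is a nonnegative reverse martingale. By the maximal inequality, it ever exceeds $\eta$ with probability at most $1/16$. The adversary follows the coupling, except that on this event it leaves the stream clean. We analyze the i.i.d. observed stream and subtract $1/16$ at the end.

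*Step 2: the information available to a part.* Fix $U$. We can generate the observed data as follows. Draw sign pairs $(X_s,Y_s)$ with correlation $\rho_U$, and independent bits $a_s$ with mean $2\epsilon$. Label sample $s$ an outlier when $a_s=1$ and $Y_s=-1$. Draw $z_s$ with density $1+X_s\phi_U$. Give $U$ the block $a_sz_s/\sqrt\alpha$ in case (a), and $z_s$ in case (b). Generate the other blocks from the labels and independent randomness, which includes the other unit vectors.

Given $(a_s,Y_s)$, the vector $z_s$ has density $1+\rho_UY_s\phi_U$. Given that sample $s$ is an inlier, $\mathbb P(a_s=1)=\alpha$ and $\mathbb EY_s=\alpha$, and $a_s=1$ forces $Y_s=1$. So this construction reproduces the laws in Step 1.

Fix $v_U$ and all randomness other than $(X,Y)$. The data of $U$ are then a function of $X$, and the other data are a function of $Y$. The bits crossing the boundary of $U$ form a deterministic two-party protocol of length at most $b(U)$.

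Let $O_U$ consist of these bits, the data of $U$, and the protocol's coins. It determines $\hat\mu_U$. If $X$ and $Y$ are made independent, the $z_s$ are standard Gaussian and independent of $(a,Y)$. The resulting law $Q$ of $O_U$ therefore does not depend on $v_U$. Lemma 3 and data processing give
$$I(v_U;O_U)\le\mathbb E\,\mathrm{KL}(P_{O_U\mid v_U}\|Q)\le\rho_U^2b(U)\le\frac{d(U)}{800}. \tag{3}$$

*Step 3: from information to error.* A uniform unit vector $v\in\mathbb R^D$ satisfies $\mathbb Ee^{\langle\xi,v\rangle}\le e^{\|\xi\|^2/(2D)}$. Suppose that $I(v;O)\le D/800$, and let $\hat v$ be a function of $O$ with $\|\hat v\|\le1$. The Donsker–Varadhan inequality with parameter $\beta=D/20$ gives
$$\mathbb E\langle\hat v,v\rangle\le\frac{I(v;O)}\beta+\frac\beta{2D}\le\frac1{20}.$$

Project each $\hat\mu_U$ onto the ball of radius $\kappa_U$, which does not increase the error. Put $L^2=\sum_U\kappa_U^2=\|\mu\|^2$. By (3), $\mathbb E\langle\hat\mu,\mu\rangle\le L^2/20$, while always $\langle\hat\mu,\mu\rangle\ge-L^2$.

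If $\|\hat\mu-\mu\|\le L/4$, then $\langle\hat\mu,\mu\rangle\ge3L^2/4$. By Markov's inequality, this has probability at most $(21/20)/(7/4)=3/5$. The squared error thus exceeds $L^2/16$ with probability at least $2/5-1/16>1/3$. By averaging, this also holds for some fixed choice of the $v_U$. We have $L^2\ge c\eta\Psi$ in case (a), and $L^2\ge c\eta^2\Psi/\ln(m/\eta)$ in case (b).

For the term $d/t$, use uncorrupted samples from $\mathcal N(Lv,I)$, with $v$ a uniform unit vector and $L^2=d/(400t)$. The entire data set has information at most $tL^2/2=d/800$ about $v$, so Step 3 applies. Taking the harder of the two instances completes the proof. ∎

**Corollary 1.** *Suppose that $t\ge n_0$ and every nonzero budget is at least $C\Lambda^8$. The smallest squared error that a protocol can guarantee with probability $1-\delta$ lies between $c$ and $C\Lambda^9$ times $\sigma^2(\eta\Psi+d/t)$.*

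*Proof.* The lower bound is Theorem 2. For the upper bound, run Algorithm 2 with budgets $\lfloor b_e/(C\Lambda^8)\rfloor$. This multiplies $\Psi$ by at most $2C\Lambda^8$. ∎

### B. One-Way Protocols

Suppose now that each agent $i$, with $d_i\ge1$, sends a single $b_i$-bit message to a fusion center and receives nothing. The center outputs $\hat\mu$.

**Theorem 3.** *For every $t$ and every one-way protocol, there are a distribution with covariance at most $\sigma^2I$ and $\|\mu\|_\infty\le\sigma$, and an adversary obeying (1), such that with probability at least $1/3$,*
$$\|\hat\mu-\mu\|^2\ge c\sigma^2\eta\sum_i\min\Big\{1,\frac{d_i^2}{b_i}\Big\}.$$

*Proof.* Use instance (a) with singleton parts and $\rho_i^2=\min\{1,d_i^2/b_i\}/800$. Fix $i$ and use the construction in Step 2. Condition throughout on the bits $a_s$, the coins, and the randomness that generates the other blocks. The center's output is then a function of $Y$ and the message $W$ of agent $i$.

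For a unit vector $v$, let $X^v=(\operatorname{sgn}\langle v,z_s\rangle)_{s\le t}$. Neither the law of $(z,W)$ nor that of $Y$ depends on $v_i$. Applying Lemma 3 to a single message gives
$$I(v_i;W,Y)\le I(W;Y\mid v_i)\le\rho_i^2\,\mathbb E_v\,I(W;X^v).$$
For an orthonormal basis $e_1,\ldots,e_{d_i}$, the strings $X^{e_k}$ are independent. Hence $\sum_kI(W;X^{e_k})\le H(W)\le b_i$, as in the usual direct-sum arguments (see [8], [11]). Averaging over a uniformly random basis yields
$$I(v_i;W,Y)\le\rho_i^2b_i/d_i\le d_i/800.$$
Step 3 now applies unchanged. ∎

With equal blocks and $N$ bits in total, at least half of the agents have $b_i\le2N/m$. The sum in Theorem 3 is then at least $\min\{m/2,d^2/(4N)\}$. So squared error $K\sigma^2\eta$, for $K\le cm$, requires $N\ge cd^2/K$.

By contrast, a star with $b_e=d$ has $\Psi=1$. For $t\ge n_0d/\eta$, Theorem 1 attains $K=O(\ln 2d)$ with $O(\Lambda^8md)$ bits. When $\|\mu\|_\infty\le\sigma$, sending the rounded estimates to the center adds only $O(d\ln(d/\eta))$ bits.

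## VI. Examples and Online Estimation

If $b(U)\ge\beta$ for every nonempty proper subset $U$, then (2) gives
$$\Psi\le\max\{1,d/\beta\}. \tag{4}$$
In the following two examples, each agent holds one coordinate and each link has budget $b\ge1$.

*Regular graphs.* For a $\Delta$-regular, $\Delta$-edge-connected graph, (4) and the singleton partition give $\Psi=\max\{1,m/(\Delta b)\}$. This covers cycles, hypercubes and complete graphs.

*Chains of cliques.* Join $r$ cliques of size $m/r\ge2$ in a path by single links. Then $\Psi$ is of order $\min\{r,1+m/b\}$. The lower bound comes from the partition into cliques. For the upper bound, use (4) and the following count: the parts that split a clique contribute at most $2r$ in total, and there are at most $r$ other parts. Raising $b$ from $1$ to $m/r$ therefore changes $\Psi$ only by a constant factor.

For the last two results, let $\mathcal G$ be connected and let every agent hold $d/m$ coordinates.

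**Corollary 2.** *Let $N\geq 1$ and $E=\sigma^2\eta\min\{m,1+md/N\}$. Every protocol that sends $N$ bits in total has squared error at least $cE$, with probability at least $1/3$, on some instance. If $t\ge n_0d/\eta$, a protocol with $C\Lambda^8N$ bits has squared error at most $C\ln(2d)E$ with probability at least $1-\delta$.*

*Proof.* At least half of the agents have $b(\{i\})\le4N/m$, so $\Psi\ge\max\{1,\min\{m,md/N\}/8\}$. Apply Theorem 2. For the upper bound, put budget $\lfloor N/m\rfloor$ on each link of a spanning tree. Then use (4), $\Psi\le m$, and Theorem 1. ∎

Thus $d$ bits in total are no better than silence, up to a constant, while about $md$ bits give centralized accuracy.

**Corollary 3.** *Let $\ell=\ln(d/(\eta\delta))$. There is an online protocol that has sent at most $C\ell^8\eta t$ bits on each link by time $t$ and, with probability at least $1-\delta$, satisfies*
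$$\|\hat\mu_t-\mu\|^2\le C\ell^2\sigma^2\Big(\eta+\frac dt\Big)\qquad\text{for all }t\ge C\ell .$$
*Conversely, suppose that $\mathcal G$ has maximum degree $\Delta$ and that each link has carried at most $Rt$ bits by time $t=\lceil d/\eta\rceil$. On some instance, the squared error at that time is at least $c\sigma^2\eta\min\{m,\eta/(\Delta R)\}$ with probability at least $1/3$.*

*Proof.* Use failure probability $\delta\eta/d$, so that $\Lambda=O(\ell)$. Run Algorithm 2 at the times $t=2^k\ge n_0$, stopping after the first run with $t\ge d/\eta$. Always keep the latest estimate. There are at most $d/\eta$ runs.

In the run at time $t$, put budget $\lfloor\eta t\rfloor$ on each link of a spanning tree. By (4) and $\Psi\le m\le d$, we have $\eta\Psi\le\eta+2d/t$. Theorem 1, a union bound and a geometric sum give the first claim. The second is Theorem 2 with the singleton partition. ∎

On large graphs of bounded degree, the data rate needed to follow the centralized error is therefore $\eta$ bits per sample per link, up to logarithmic factors.

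## VII. Conclusions and Future Works

For agents that observe disjoint blocks of a corrupted stream with bounded covariance, the parameter $\Psi$ determines the attainable error on every network, up to polylogarithmic factors. We have not optimized those factors.

Three questions remain open. For Gaussian data, our bounds agree in their dependence on the network, but differ by a factor of order $\eta$ as $\eta\to0$. We have separated one-way from interactive protocols, but have not determined how many rounds are needed. Finally, our results do not cover overlapping blocks, or agents that deviate from the protocol.

## Appendix

### A. Proof of Lemma 1

We use two standard inequalities.

- *Matrix Chernoff* [20]. Consider independent positive semidefinite $D\times D$ matrices of norm at most $L$ whose expectations sum to at most $nI$. Their sum has norm at least $x$ with probability at most $D\exp(((e-1)n-x)/L)$.
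- *Random signs* [21]. For a fixed vector $y$ and $k$ independent uniform sign vectors $g$, the average of $\langle y,g\rangle^2$ lies in $[0.9,1.1]\|y\|^2$ except with probability $2e^{-ck}$.

*Good buckets.* Let $y_j$ be the clean bucket means and $u_j=\sqrt B(y_j-\mu_A)/\sigma$. The $u_j$ are independent, and $\mathbb Eu_ju_j^\top\preceq I$. Call bucket $j$ *good* if it is uncorrupted and $\|u_j\|^2\le96D$.

By (1), at most $\eta nB\le n/16$ buckets are corrupted. By Markov's and Chernoff's inequalities, at most $n/48$ violate the norm bound, except with probability $e^{-n/288}$. So at most $n/12$ buckets are bad.

Apply the matrix Chernoff bound to $u_ju_j^\top\mathbf 1\{\|u_j\|^2\le96D\}$ with $x=2n(1+D/\lambda)$. Except with probability $De^{-12\Lambda}$,
$$\sum_{j\text{ good}}(\bar y_j-\mu_A)(\bar y_j-\mu_A)^\top\preceq nw^2I .$$
Assume both events from now on. Every coordinate of a good mean is within $w\sqrt n$ of the corresponding coordinate of $\mu_A$. The same holds for $\theta$, because the good buckets are a majority. Hence clipping changes no good bucket. Rounding moves each row by at most $\sqrt D/2$. With $\nu=\sqrt D(\mu_A-\theta)/w$ and $M=3nD$, we obtain
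$$\sum_{j\text{ good}}(z_j-\nu)(z_j-\nu)^\top\preceq MI. \tag{5}$$

*Scores.* Let $\Sigma_S=\sum_{j\in S}(z_j-\bar z_S)(z_j-\bar z_S)^\top$. It has the same nonzero eigenvalues as $K_S$. For $j\in S$, put
$$\tau_j=(K_S^q)_{jj}=(z_j-\bar z_S)^\top\Sigma_S^{q-1}(z_j-\bar z_S),\qquad\Phi(S)=\sum_{j\in S}\tau_j=\operatorname{tr}K_S^q .$$
Each pass uses fresh signs. So, except with probability $\delta/(4d)$, we have $\tilde\tau_j\in[0.9,1.1]\tau_j$ for all $j$ in all passes. For the analysis, stop the process if this fails.

Consider a pass that starts with $|S|\ge5n/6$. Let $F$ be the set of good indices in $S$, and let $\beta=|S\setminus F|/|S|\le0.1$. The vector $\mathbf 1_F-(1-\beta)\mathbf 1_S$ has squared norm $\beta|F|$. Combining the centered rows with these coefficients gives $|F|(\bar z_F-\bar z_S)$. Therefore
$$|F|\,\|\bar z_F-\bar z_S\|^2\le\beta\|\Sigma_S\|. \tag{6}$$
By (5) and (6),
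$$\sum_{j\in F}(z_j-\bar z_S)(z_j-\bar z_S)^\top\preceq(M+\beta\|\Sigma_S\|)I .$$
We also have $\|\Sigma_S\|\le\Phi^{1/q}$. Hölder's inequality gives $\operatorname{tr}\Sigma_S^{q-1}\le n^{1/q}\Phi^{1-1/q}\le1.1\,\Phi^{1-1/q}$.

If the stopping test fails, then $\Phi^{1/q}>100M$, and so
$$\sum_{j\in F}\tau_j\le1.1(0.01+0.1)\Phi=0.121\,\Phi .$$
The good indices thus carry less than $0.15$ of $\sum_j\tilde\tau_j$. More than half of that sum remains before each deletion. Each deletion therefore removes a good index with conditional probability at most $1/3$.

This applies to each of the first $n/6$ deletions. If that many occur, at least half of them remove good indices. By Azuma's inequality, this has probability at most $e^{-n/108}$. Outside this event, $|S|>5n/6$ throughout.

*Number of passes.* Suppose that a pass reduces $S$ to $S'$. Then $K_{S'}=H_{S'}K_SH_{S'}$. Take an orthonormal basis of the range of $H_{S'}$ consisting of eigenvectors $u$ of $K_{S'}$. Jensen's inequality gives
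$$\Phi(S')=\sum_u(u^\top K_Su)^q\le\operatorname{tr}(H_{S'}K_S^q)\le\sum_{j\in S'}\tau_j\le0.6\,\Phi(S).$$
The last step holds because the deleted indices carry at least $0.45/1.1>0.4$ of $\Phi(S)$. The entries of $Z$ are at most $3\sqrt{nD}$ in absolute value, so initially $\Phi\le(9n^2D^2)^q$. Since $\ln(nD)=O(\Lambda)$, the stopping test succeeds within $O(\Lambda^2)$ passes.

*Error and cost.* At termination, $\|\Sigma_S\|\le125M$ and $|F|\ge3n/4$. By (5) and (6),
$$\|\bar z_S-\nu\|\le\sqrt{12.5M/|F|}+\sqrt{M/|F|}\le C\sqrt D .$$
Hence $\|\hat\mu_A-\mu_A\|^2\le Cw^2$. The stated bound follows from $1/B\le2n/t+32\eta$. Each of the four exceptional events has probability at most $\delta/(4d)$.

Each pass multiplies $O(\Lambda)$ vectors by $|S|^2K_S$, each of them $q/2=O(\Lambda)$ times. This makes $O(\Lambda^4)$ exchanges in total. All entries and partial sums are integers of absolute value at most $(nD)^{O(q)}$, so they have $O(\Lambda^2)$ bits. ∎

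### B. Proof of Lemma 3

*One pair.* First let $t=1$. Given any prefix of the transcript, the law of $(X,Y)$ is proportional to $f(x)g(y)(1+\rho xy)$ for some nonnegative $f,g$. Normalize $g(1)+g(-1)=1$ and put $\gamma=g(1)-g(-1)$. The conditional laws $p,p'$ of $Y$ given $X=1$ and $X=-1$ satisfy
$$\sum_y\sqrt{p_yp'_y}=\sqrt{\frac{1-\rho^2}{1-\rho^2\gamma^2}}\ge\sqrt{1-\rho^2}.$$
For $u\in(0,1)$, let $r_y=up_y+(1-u)p'_y$. By the Cauchy–Schwarz inequality,
$$u(1-u)\sum_y\frac{(p_y-p'_y)^2}{r_y}=1-\sum_y\frac{p_yp'_y}{r_y}\le\rho^2 .$$
This says that $H(Y)-\rho^2H(X)$ is convex in $u=\mathbb P(X=1)$.

By Jensen's inequality, a bit $W$ sent by the holder of $X$ satisfies $I(W;Y)\le\rho^2I(W;X)$, given the prefix. The left side is the decrease in the conditional mutual information of $X$ and $Y$ caused by revealing $W$. The right side equals $\rho^2I(W;X,Y)$. The same holds for the other party. Summing over the bits proves part 1 for $t=1$.

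*Many pairs.* Define
$$\mathcal S=I(X;Y)-I(X;Y\mid\Pi),\qquad\mathcal T=I(\Pi;X\mid Y)+I(\Pi;Y\mid X).$$
Since $I(\Pi;X,Y)=\mathcal S+\mathcal T$, part 1 is equivalent to $(1-\rho^2)\mathcal S\le\rho^2\mathcal T$.

Let $\mathcal S_s,\mathcal T_s$ be the same quantities for the pair $(X_s,Y_s)$, conditioned on $(X_{<s},Y_{>s})$. Under this conditioning, the parties can sample $X_{>s}$ and $Y_{<s}$ privately. The one-pair case therefore gives $(1-\rho^2)\mathcal S_s\le\rho^2\mathcal T_s$.

By the chain rule,
$$I(X;Y\mid\Pi)=\sum_{s,s'}I(X_s;Y_{s'}\mid\Pi,X_{<s},Y_{>s'}).$$
Keeping only the terms with $s=s'$ shows that $\mathcal S\le\sum_s\mathcal S_s$. Independence of the pairs gives
$$I(\Pi;X_s\mid X_{<s},Y)\ge I(\Pi;X_s\mid X_{<s},Y_{\ge s}),\qquad I(\Pi;Y_s\mid X,Y_{>s})\ge I(\Pi;Y_s\mid X_{\le s},Y_{>s}).$$
Summing over $s$ yields $\mathcal T\ge\sum_s\mathcal T_s$, which proves part 1.

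*Divergence.* For a deterministic protocol, the chain rule gives
$$I(X;Y)=\mathrm{KL}(P_{X,\Pi}\|Q_{X,\Pi})+\mathbb E\,\mathrm{KL}(P_{Y\mid X,\Pi}\|Q_{Y\mid X,\Pi}).$$
Each transcript corresponds to a rectangle of inputs, so $Q_{Y\mid X,\Pi}=Q_{Y\mid\Pi}$. The last term is therefore at least $I(X;Y\mid\Pi)$. Part 2 follows from part 1 and $I(\Pi;X,Y)\le b$. ∎
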